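\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Hierarchical Non-Emitting Markov Models\\ Are Learnable in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\proof}{\noindent{\bf Proof. }}
\def\qed{~$\Box$\medskip}
\def\one{{\bf 1}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\maketitle

\begin{abstract}
We prove that hierarchical non-emitting Markov models can be learned
from random text in quasi-polynomial time at every fixed model order,
and in polynomial time at order two.  Nothing is assumed about their
parameters.  Without the hierarchy, order three is already as hard as
noisy parity.  The positive result holds for every hidden Markov
source of bounded width whose matrices are totally nonnegative.
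\end{abstract}

\section{Introduction}

Hidden state lets a language model remember the distant past, but it
also lets the model conceal a parity function, and then no efficient
learner is known.  Ristad and Thomas \cite{rt} added a single hidden
variable to the Markov model, the length of the current context.  They
proved that the resulting non-emitting model has unbounded memory, and
found that its hierarchical version predicts English better than the
interpolated model.  They trained it by expectation-maximization,
which offers no global guarantee.

Here we show that the hierarchy, which they proposed as a way to
improve performance, makes the model learnable.  An unrestricted
non-emitting model of order three can conceal a parity.  In contrast,
every hierarchical model of fixed order $n$ over $k$ symbols can be
learned to accuracy $\epsilon$ on strings of length $T$ in time
\[
 \exp O\bigl(\log^{2n+2}(kT/\epsilon)\bigr).
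\]
We need no rank, separation or mixing condition, and no queries.  The
reason is that hierarchical transitions give totally nonnegative
matrices.  Our central result is that any source built from such
matrices is approximately determined by events that mention only
polylogarithmically many positions, however long its memory may be.

Section~\ref{background} states the learning problem and reviews
earlier work.  Section~\ref{general} shows that unrestricted models
are hard, and section~\ref{hierarchy} shows that hierarchical models
are totally nonnegative.  Section~\ref{sparse} proves the central
result, which section~\ref{estimation} turns into an algorithm.
Section~\ref{conclusion} says what remains open.
Appendix~\ref{trigram} gives the polynomial bound for order two.

We write $A$ for an alphabet of $k\geq2$ symbols and $\one$ for the
column of ones.  For a vector or matrix $G$, $|G|$ is the sum of the
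absolute values of its entries, so that $|GG'|\leq|G||G'|$.  The
distance between two distributions is likewise
$|P-Q|=\sum_x|P(x)-Q(x)|$.  Inequalities between matrices are
entrywise.  The permanent of $G$ is $\per G$, and the product of its
diagonal entries is $\dg G$.  Logarithms are binary, and
$0<\epsilon\leq1/2$.  Constants may depend on the model order, or on
the width defined below, but on nothing else.

\section{Learning from Text}\label{background}

A learner receives independent strings of length $T$ from an unknown
distribution $P$ in a known class.  With probability at least
$1-\epsilon$, it must output a model $Q$ with $|P-Q|\leq\epsilon$.
Its time bound must also cover evaluating $Q$ on a string, but $Q$
need not belong to the class \cite{kearns}.  As in word models, we
regard the order as fixed and $k$ and $T$ as large.

For hidden Markov models this problem contains noisy parity
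\cite{kearns,mr}, whose best known algorithms take time
$2^{O(\ell/\log\ell)}$ on $\ell$ bits \cite{bkw}.  There are three
standard ways around the obstacle.  The first is to assume that the
hidden states are easy to tell apart, through well-conditioned
matrices \cite{mr,hkz} or distinguishing suffixes \cite{rst,ct}.  A
non-emitting model need not satisfy these assumptions, because two of
its states may predict identically for a long time and then diverge.
The second is to let the learner ask for continuations of prefixes of
its own choice \cite{kkmz}.  Liu and Moitra \cite{lm} learn every
hidden Markov model in this way, but a corpus cannot answer such
queries.  The third is to ask only for small average loss per symbol.
A Markov model with a window proportional to $1/\epsilon$ achieves
this, at a cost exponential in $1/\epsilon$ \cite{sklv}.

Closer to our work are learners that make no such concession.  They
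are known for two-state evolutionary trees \cite{cgg} and for mixtures
of a fixed number of product distributions \cite{fos,cm}.  In a
mixture the hidden variable never changes, and the distribution is
determined by its low-order moments.  We extend that principle to a
hidden variable that moves in both directions, may be partly
forgotten, and interacts with an arbitrary visible Markov chain.  We
know of no earlier subexponential learner for this class.

\section{Unrestricted Transitions}\label{general}

The state of a non-emitting model is a suffix of the text generated so
far, initially empty.  Its length is the state order.  The
unrestricted model of \cite{rt} repeats two moves.  From state $s$, it
passes with probability $\lambda(l|s)$ to the suffix $s'$ of $s$ of
length $l\leq n$.  It then emits a symbol $a$ with probability
$\delta(a|s')$ and enters state $s'a$.  The parity construction of
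\cite{kearns} fits into this model at order three.

\begin{theorem}\label{hard}
If unrestricted models of order three can be learned with
$\epsilon=1/10$ in time $f(k,T)$, then parity on $\ell$ bits with
noise rate $1/4$ can be learned in time
$\ell^{O(1)}f(2\ell+4,\ell+2)$.
\end{theorem}
\proof
We keep the running parity in the state order.  Let
$\sigma_1,\ldots,\sigma_\ell$ be the secret bits and let $\sigma_0=0$.
The symbols are pairs $(t,a)$ with $0\leq t\leq\ell+1$ and
$a\in\{0,1\}$.  The empty state emits $(0,0)$.  After emitting $(t,a)$
with $t\leq\ell$, let $c=1$ if the state has order three and $c=0$
otherwise.  The model passes to order $1+c'$, where
$c'=c\oplus\sigma_ta$.  If $t<\ell$, it emits $(t+1,a')$ for a uniform
bit $a'$, and so reaches order $2+c'$.  If $t=\ell$, it emits
$(\ell+1,c')$ with the bit flipped with probability $1/4$.  Its strings
are thus exactly noisy parity examples.

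Given $Q$, predict the last bit that $Q$ prefers.  Each input with a
wrong prediction contributes at least $2^{-\ell-1}$ to $|P-Q|$, so at
most a fifth of the inputs are wrong.  Take a uniform input and flip
its $t$th bit.  The two predictions differ by $\sigma_t$ with
probability at least $3/5$, and majority votes recover the secret.
\qed

When $\sigma_ta=1$, order three falls to order one while order two
stays where it is.  The hierarchy forbids this crossing.

\section{Hierarchical Transitions}\label{hierarchy}

A hierarchical model in state $s$ emits $a$ and enters $sa$ with
probability $\lambda(s)\delta(a|s)$.  With probability $1-\lambda(s)$
it deletes the oldest symbol of $s$ and tries again.  Here $\lambda=1$
on the empty state and $\lambda=0$ above order $n$.

A matrix is {\em totally nonnegative\/} (TN) if all its minors are
nonnegative.  By the Cauchy--Binet formula, products of TN matrices
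are TN.  An {\em ordered source\/} of width $w$ is a directed
multigraph with layers $0,\ldots,T$, in which each edge $e$ joins one
layer to the next and carries a $w\times w$ TN matrix $M(e)$.  At
every vertex $u$ before the last layer we require
\[
 \sum_{e \text{ leaving } u}M(e)\one=\one .
\]
The size $N$ is the number of vertices and edges, so $T<N$.  For a
path $y$, let $M(y)$ be the product of its matrices.  A {\em belief\/}
is a probability row vector $\mu$ of length $w$.  It defines the
distribution $P_{u,\mu}(x)=\mu M(x)\one$ on the paths from $u$ to the
last layer.  The source generates such a distribution from a start
vertex in layer 0.  A learner knows the graph and sees the paths, but
knows neither the matrices nor the initial belief.

\begin{lemma}\label{ordered}
A hierarchical model of order $n\geq1$ on $A^T$ is an ordered source
of width $n$ and size at most $2Tk^{n+1}$, on a graph that does not
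depend on $\lambda$ or $\delta$.
\end{lemma}
\proof
A vertex in layer $t$ records the last $n'=\min(t,n)$ symbols and has
one outgoing edge for each symbol $a$.  Let $s_l$ be its suffix of
length $l$.  The hidden index in $\{1,\ldots,n\}$ is the order after
an emission, with $n+1$ identified with $n$.  The edge matrix is a
product $EUDF$.  Here $E$ and $F$ are the zero-one matrices of the
maps $i\mapsto\min(i,t)$ and $l\mapsto\min(l+1,n)$.  The matrices $U$
and $D$ are indexed by $0,\ldots,n'$.  The matrix $D$ is diagonal with
entries $\lambda(s_l)\delta(a|s_l)$, and $U$ is lower triangular with
\[
 U_{il}=\prod_{j=l+1}^{i}(1-\lambda(s_j))\qquad(l\leq i).
\]
Every minor of the matrix of a nondecreasing map is 0 or 1, so $E$ and
$F$ are TN, as is $D$.  Finally, $U$ is the product over
$j=n',\ldots,1$ of the TN matrices obtained from the identity by
placing $1-\lambda(s_j)$ at position $(j,j-1)$.
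\qed

Ordered sources also include every hidden Markov model with TN
transition matrices, with arbitrary emission probabilities that may
depend on the time and on a bounded number of preceding symbols.  A
birth and death process observed at discrete times is the classical
example \cite{km}.  Some bound on the width is necessary, since a
source of width $\ell+1$ can count the ones in a secret set of
positions and emit their noisy parity.

We use two published facts.  A square TN matrix satisfies Hadamard's
inequality $\det G\leq\dg G$ \cite{pinkus}.  A $w\times w$ TN matrix
of rank $r$ is a product of a $w\times r$ and an $r\times w$ TN matrix
\cite[Theorems 2.9 and 2.10]{gl}.  The next lemma is an approximate
form of the second fact.

\begin{lemma}\label{factor}
There is a constant $0<\alpha\leq1$ such that the following holds for
$1\leq r\leq w$ and all sufficiently small $\theta>0$.  Let $G$ be a
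nonzero $w\times w$ TN matrix such that all minors of $G/|G|$ of order
$r+1$ are at most $\theta$.  Then there are TN matrices $L$ and $R$,
of sizes $w\times r$ and $r\times w$, with
\[
 LR\leq G,\qquad |G-LR|\leq\theta^\alpha|G|,\qquad
 |L|\leq|G|,\qquad |R|\leq w .
\]
\end{lemma}
\proof
Assume $|G|=1$.  Let $f(G)$ be the least distance from $G$ to a TN
matrix $G'\leq G$ of rank at most $r$.  Let $\phi(\theta)$ be the
supremum of $f$ over the matrices that satisfy the hypothesis.
Suppose that such matrices $G_i$ converge to $G_\infty$ while
$\theta\to0$.  Then $G_\infty$ is TN of rank at most $r$, and for each
$0<s<1$ we eventually have $(1-s)G_\infty\leq G_i$.  Hence
$f(G_i)\to0$, and by compactness $\phi(\theta)\to0$.  The function
$\phi$ is semialgebraic by the Tarski--Seidenberg theorem.  A
semialgebraic function that tends to zero at zero is bounded near zero
by a positive power of its argument \cite{bcr}.  This gives $\alpha$.

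Factor the best $G'$ as $LR$, padding with zeros if its rank is below
$r$.  Rescale so that the nonzero rows of $R$ sum to one, and set to
zero the columns of $L$ that meet zero rows of $R$.  Then
$|L|=|G'|\leq|G|$.
\qed

\section{Sparse Events}\label{sparse}

An {\em event\/} is a set $S$ of vertices and edges, and a path
satisfies it if it contains them all.  For a text, an event of size
$|S|=d$ prescribes at most $d$ short substrings at given positions.
We will prove that two beliefs which nearly agree on all small events
predict nearly the same future.

The plan is to write the matrix of a typical path as a linear
combination of products in which almost all of the path has been
summed out.  The difficulty is that a sum of TN matrices need not be
TN, and summing can destroy a dimension that the path itself
preserves.  We show that each time this threatens to happen, a
permanent gains a constant factor over a determinant.  It therefore
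happens rarely.  We proceed by downward induction on approximate rank,
in the spirit of factorization arguments for finite semigroups
\cite{simon}.

\subsection{Cheap Paths}

The {\em mass\/} of a path $y$ is $m(y)=|M(y)|$, and the mass of a set
of paths is the sum of their masses.  Paths may begin and end
anywhere.  Those from a given vertex to a given later layer have mass
$w$.  Since $m(zyz')\leq m(z)m(y)m(z')$, any set $\cal Y$ of paths
satisfies
\begin{equation}\label{contain}
 m(\{x: x\text{ has a subpath in }{\cal Y}\})\leq w^2N^2\,m({\cal Y}).
\end{equation}

Let $\Sigma_{uv}[S]$ be the sum of $M(y)$ over the paths from $u$ to
$v$ that satisfy $S$, and let $\Sigma_{uv}=\Sigma_{uv}[\emptyset]$.
The {\em cost\/} of a matrix $G$ between $u$ and $v$ is
\[
 c_{uv}(G)=\inf\Bigl\{\sum_S2^{|S|+1}|a_S| \;:\;
                G=\sum_Sa_S\Sigma_{uv}[S]\Bigr\},
\]
which may be infinite.  Cost is homogeneous and subadditive.  The
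matrix $\Sigma_{uv}$ costs at most 2, and the matrix of an edge at
most 4.  We may omit events that no path from $u$ to $v$ satisfies.
For the remaining events,
$\Sigma_{uv}[S]\Sigma_{vv'}[S']=\Sigma_{uv'}[S\cup S'\cup\{v\}]$, and so
\begin{equation}\label{submult}
 c_{uv'}(GG')\leq c_{uv}(G)\,c_{vv'}(G').
\end{equation}
A path $y$ from $u$ to $v$ is {\em $(\theta,B)$-cheap\/} if $M(y)$ is
within $\theta m(y)$ of a matrix of cost at most $Bm(y)$.  Empty paths
are cheap whenever $B\geq2$.

Let $\Delta_r(y)$ be the largest minor of order $r$ of $M(y)/m(y)$.
It is zero by convention if $r>w$ or $m(y)=0$.  Our induction
hypothesis is the following.
\begin{quote}
${\cal H}(r)$: For every ordered source of width $w$ and every
$\Lambda\geq\log N$, the paths $x$ with $\Delta_r(x)\geq2^{-\Lambda}$
that are not $(2^{-\Lambda},B)$-cheap have mass at most
$2^{-\Lambda}$, for some $B\geq2$ with
$\log B=O(\Lambda^{2(w-r)+3})$.
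\end{quote}
${\cal H}(w+1)$ is vacuous.  We now fix $1\leq r\leq w$, assume
${\cal H}(r+1)$, and work towards ${\cal H}(r)$.  We may take
$\Lambda$ larger than any given constant, since multiplying $\Lambda$
by a constant changes only the constant in $\log B$.  Put
\[
 \rho=2^{-9\Lambda},\qquad \theta=2^{-c_*\Lambda},
\]
where the constant $c_*\geq9$ will be chosen last.  Let $B'$ be the
bound given by ${\cal H}(r+1)$ at $c_*\Lambda$.  We write
$a\preceq b$ for $a\leq2^{O(\Lambda)}b$, {\em with a constant that
does not depend on $c_*$}.

\subsection{Parsing}

Call a nonempty path $b$ {\em wide\/} if $\Delta_{r+1}(b)\geq\theta$,
and {\em narrow\/} otherwise.  For each narrow $b$, fix factors $L_b$
and $R_b$ for $M(b)$ from lemma~\ref{factor}, taking both zero if
$M(b)=0$.

To {\em split\/} a path of length $\ell\geq1$, write it as $yby'$,
where $y$ consists of the first $\lfloor\ell/2\rfloor$ edges.  If the
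remainder has a narrow prefix, then $b$ is the shortest one.  We call
it an {\em anchor\/} and put $M^*(b)=L_bR_b$.  Otherwise $b$ is the
whole remainder.  We call it a {\em stub\/} and put $M^*(b)=M(b)$.
The paths $y$ and $y'$, when nonempty, are {\em gaps}.  They have
length at most $\ell/2$.

A {\em parse\/} of $x$ is obtained by regarding $x$ as a gap and
splitting gaps any number of times.  Its {\em parts\/} are its
anchors, stubs and remaining gaps.  If we split all gaps in every
round, none remains after $h=\lfloor\log T\rfloor+1$ rounds.  This is
the {\em complete\/} parse.  Let $\tilde M(x)$ be the product of the
matrices $M^*(b)$ over the complete parse.  It is TN, and
$\tilde M(x)\leq M(x)$.  A stub is followed by the end of $x$ or by a
part created in an earlier round, so at most $h$ stubs are consecutive
in the complete parse.

In any parse, each gap lies at the start of $x$ or directly after an
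anchor.  The anchors therefore cut $x$ into {\em stretches}, each
consisting of at most one gap $g$ followed by a possibly empty run $z$
of stubs.  Fix matrices $X$ and $Y$ that select $r$ rows and $r$
columns, in increasing order.  The {\em frame\/} of a stretch between
anchors $b$ and $b'$ is the pair $R=R_b$, $L=M(z)L_{b'}$.  At the two
ends of $x$, $X$ replaces $R_b$ and $Y$ replaces $L_{b'}$.  The
{\em core\/} of the stretch is the $r\times r$ TN matrix
$C=R\tilde M(g)L$, or $RL$ if there is no gap.  In every parse, the
cores multiply to
\[
 G(x)=X\tilde M(x)Y .
\]

For a gap $g$ from $u$ to $v$, define
\[
 q(g)=\frac{\det(R\tilde M(g)L)^{1/r}}
           {\sum_{y:u\to v}\det(R\tilde M(y)L)^{1/r}},
\]
with $0/0=0$.  The {\em averaged matrix\/} of $g$ is
$q(g)\Sigma_{uv}$, and that of an anchor or stub $b$ is $M^*(b)$.  The
{\em averaged core\/} of a stretch is $\bar C=q(g)R\Sigma_{uv}L$, or
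$\bar C=C$ if there is no gap.  Averaging may destroy the determinant,
but it leaves a large diagonal.

\begin{lemma}\label{diagonal}
$\dg\bar C\geq\det C$ for every stretch.
\end{lemma}
\proof
Without a gap this is Hadamard's inequality.  With a gap, we have
$\Sigma_{uv}\geq\sum_y\tilde M(y)$.  The geometric mean is
superadditive, so
\[
 \dg(R\Sigma_{uv}L)^{1/r}\geq\sum_y\dg(R\tilde M(y)L)^{1/r}
 \geq\sum_y\det(R\tilde M(y)L)^{1/r}.
\]
Multiply by $q(g)$.
\qed

A gap is {\em safe\/} if
$\per(R\Sigma_{uv}L)\leq\frac32\dg(R\Sigma_{uv}L)$.  Given two edge
positions $\sigma,\tau$ and $0\leq j\leq h$, the
{\em $(\sigma,\tau,j)$-parse\/} is obtained in $j$ rounds.  Each round
splits every gap that is unsafe or contains position $\sigma$ or
$\tau$.  Splitting one gap does not change the frame of another.  So
after $h$ rounds all gaps are safe and avoid both positions.

The decision to split a gap depends only on its endpoints and frame,
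and a split reads only the anchor or stub that it creates.  Induction
on the rounds gives the {\em substitution property\/}: if the gaps of
the $(\sigma,\tau,j)$-parse are replaced by any paths with the same
endpoints, then the $(\sigma,\tau,j)$-parse of the new path has the
same anchors, stubs and frames.

\subsection{Regular Paths}

A path $x$ is {\em regular\/} if it meets four conditions.
\begin{enumerate}
\item[R1.] $m(yy')\geq\rho\,m(y)m(y')$ for all adjacent subpaths
$y,y'$.
\item[R2.] Every edge has mass at least $\rho$, and
$|\Sigma_{uv}|\geq\rho$ for the endpoints $u,v$ of every subpath.
\item[R3.] Every wide subpath is $(\theta,B')$-cheap.
\item[R4.] For all $X,Y,\sigma,\tau,j$, and every run of consecutive
parts of the $(\sigma,\tau,j)$-parse, the product $W$ of their
averaged matrices satisfies $|W|\leq m(y)/\rho$, where $y$ is the
subpath that they cover.
\end{enumerate}

\begin{lemma}\label{regular}
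The irregular paths have mass at most $2^{-\Lambda}$.
\end{lemma}
\proof
The paths $yy'$ that violate the inequality in R1 have mass at most
$\rho w^2N^3$, as we see by summing over the middle vertex.  Those
that violate an inequality in R2 have mass at most $\rho(N+N^2)$.  The
wide paths that are not cheap have mass at most $\theta\leq\rho$ by
${\cal H}(r+1)$.  By (\ref{contain}), the first three conditions fail
on mass $O(\rho N^5)$.

For R4, fix the endpoints of $x$, the values $X,Y,\sigma,\tau,j$, and
the first and last layers of $y$.  There are $O(N^7)$ choices.  A
violating path $x=zyz'$ has $m(x)\leq\rho\,m(z)|W|m(z')$.  We sum the
right side over all paths whose parse has part boundaries at the two
layers.  By the substitution property, we may first sum over the
contents of the gaps inside $y$, holding everything else fixed.  Each
$q(g)$ then depends only on its own gap and sums to at most one.
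Since $M^*\leq M$, it follows that $\sum W\leq\sum M(y)$.  These
matrices are nonnegative, so the total is at most
\[
 \rho\sum_{x}m(z)m(y)m(z')\leq\rho w^3 .
\]
The irregular mass is therefore $O(\rho N^7)=O(2^{-2\Lambda})$.
\qed

Along a regular path, small errors in the factors of a product remain
small.

\begin{lemma}\label{stable}
Let $x=y_1\cdots y_l$ be regular, with each $y_p$ nonempty.  Suppose
that, uniformly in $p\leq p'$,
\[
 |W_p\cdots W_{p'}|\preceq m(y_p\cdots y_{p'}),\qquad
 |W'_p-W_p|\preceq\theta^\alpha m(y_p).
\]
If $c_*$ is large enough, then
$|W'_1\cdots W'_l-W_1\cdots W_l|\preceq\theta^\alpha m(x)$.
\end{lemma}
\proof
Let $\Gamma=2^{O(\Lambda)}\geq1$ be the factor in both hypotheses.
Expand the product in the differences $W'_p-W_p$.  At most $N^j$ terms
contain $j$ differences.  Each also contains at most $j+1$ unperturbed
runs, so it divides $x$ into at most $2j+1$ subpaths.  By R1 their
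masses multiply to at most $\rho^{-2j}m(x)$.  The error is thus at
most $\Gamma m(x)\sum_{j\geq1}(N\Gamma^2\theta^\alpha/\rho^2)^j$, and
the ratio of this series is below $1/2$ when $c_*$ is large.
\qed

From now on, $x$ is a nonempty regular path with
$\Delta_r(x)\geq2^{-\Lambda}$, and $X,Y$ select its largest minor of
order $r$.  Lemma~\ref{stable}, applied to the complete parse, gives
\begin{equation}\label{tilde}
 |\tilde M(x)-M(x)|\preceq\theta^\alpha m(x).
\end{equation}
We also have $|G(x)|\leq m(x)$.  For large $c_*$, it follows that
\begin{equation}\label{invertible}
 \det G(x)\geq2^{-\Lambda-1}m(x)^r,\qquad |G(x)^{-1}|\preceq1/m(x).
\end{equation}
In particular, every core has positive determinant.  The next lemma is
the main step.  It says that we can average all but a few parts of $x$
and keep all $r$ dimensions.

\begin{lemma}\label{few}
Every $(\sigma,\tau,h)$-parse of $x$ has $O(\Lambda^2)$ parts.  Over
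any set of its stretches, $\prod\det C\preceq\prod\det\bar C$.
\end{lemma}
\proof
Consider the $(\sigma,\tau,j)$-parse for any $j\leq h$, and give each
stretch the ratio $\pi=\per\bar C/\dg\bar C\geq1$.  For nonnegative
square matrices, expanding the permanent shows that
$\per(G)\per(G')\leq\per(GG')$.  Lemma~\ref{diagonal} and R4, applied
to the whole path, now give
\[
 \det G(x)\prod\pi\;\leq\;\prod\per\bar C\;\leq\;\per\prod\bar C
 \;\leq\;\Bigl|\prod\bar C\Bigr|^r\leq\bigl(m(x)/\rho\bigr)^r .
\]
By (\ref{invertible}), $\prod\pi\preceq1$.  An unsafe gap has
$\pi>3/2$, so each round splits $O(\Lambda)$ gaps.  There are
$h=O(\Lambda)$ rounds, which proves the first claim.

After round $h$, every stretch with a gap has $1\leq\pi\leq3/2$.  In
this range $2-\pi\geq\pi^{-2}$, so
\[
 \det\bar C\geq2\dg\bar C-\per\bar C=(2-\pi)\dg\bar C
 \geq\pi^{-2}\det C .
\]
A stretch without a gap has $\det\bar C=\det C$.  The second claim
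follows from $\prod\pi\preceq1$.
\qed

\subsection{Shortcuts}

Lemma~\ref{few} provides an invertible shortcut between any two
anchors.  It need not equal the true product between them.  But we can
take one true step whenever the shortcuts go wrong, and each such step
enlarges a subspace of bounded dimension.  Dimension counts of this
kind are familiar from mixtures \cite{fos,cm} and from rank
concentration in identity testing \cite{ass}.  We state ours in
coordinates where the true steps are identity matrices.

\begin{lemma}\label{span}
For $1\leq i\leq j\leq K$, let $J_{ij}$ be an invertible $r\times r$
matrix with $|J_{ij}^{-1}|\leq\kappa$, where $J_{ii}=I$.  Let
$0<\zeta\leq1/K$ and $\beta=(2r+3)\kappa/\zeta$.  Then $I$ is within
$K\zeta$ of a linear combination of products
\[
 J_{i_1j_1}\cdots J_{i_pj_p},\qquad p\leq r^2,\quad i_1=1,\quad
 j_p=K,\quad i_{l+1}\in\{j_l,j_l+1\},
\]
whose coefficients have absolute sum at most $\beta^{r^2}$.
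\end{lemma}
\proof
Drop the requirement $j_p=K$, and say that such a product leads to
both $j_p$ and $j_p+1$.  The empty product leads to 1.  At stage $p$
we hold an index $i$ and a $p$-dimensional space $V$ of matrices with
$\dist(I,V)\leq i\zeta$.  Each $Z\in V$ is a combination of products
of $p-1$ factors leading to $i$, with absolute coefficient sum at most
$\beta^{p-1}|Z|$.  We begin with $p=i=1$ and $V=\mathbb{R}I$.

If $\dist(I,VJ_{iK})\leq K\zeta$, we stop.  The nearest point has norm
at most $r+1$, so its coefficient sum is at most
$\beta^{p-1}\kappa(r+1)\leq\beta^p$.

Otherwise, take the least $j>i$ with $\dist(I,VJ_{ij})>j\zeta$.  Choose
$Z\in VJ_{i,j-1}$ with $|Z-I|\leq(j-1)\zeta$.  Then $|Z|\leq r+1$ and
$\dist(Z,VJ_{ij})\geq\zeta$.  We pass to the index $j$ and the space
$VJ_{ij}+\mathbb{R}Z$, of dimension $p+1$.  An element $Z'+sZ$ of
norm one, with $Z'\in VJ_{ij}$, has $|s|\leq1/\zeta$.  Hence
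$|Z'|+|sZ|\leq(2r+3)/\zeta$, and its coefficient sum is at most
$\beta^p$, as required.  The process stops by stage $r^2$.
\qed

\begin{lemma}\label{step}
${\cal H}(r+1)$ implies ${\cal H}(r)$.
\end{lemma}
\proof
By lemma~\ref{regular}, it suffices to show that our path $x$ is
cheap.  We first approximate $\tilde M(x)$ by short products, and then
replace each of their factors by a matrix of low cost.

Write the complete parse as $x=z_0b_1z_1\cdots b_Kz_K$, where the $b_i$
are the anchors and each $z_i$ is a run of at most $h$ stubs.  Suppose
first that $K\geq1$.  Let $L_i,R_i$ be the factors of $b_i$, let
$C_0,\ldots,C_K$ be the cores, and put $\Pi_i=C_0\cdots C_{i-1}$.  Let
$m_i$ be the mass of the prefix that ends with $b_i$.  We have
$\Pi_i^{-1}=C_i\cdots C_KG(x)^{-1}$, and $|C_i\cdots C_K|$ is at most
$w$ times the mass of the suffix after $b_i$.  So lemma~\ref{factor},
R1 and (\ref{invertible}) give
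\begin{equation}\label{gauge}
 |\Pi_i|\preceq m_i,\qquad|\Pi_i^{-1}|\preceq1/m_i .
\end{equation}

For $i<j$, choose positions $\sigma$ in $b_i$ and $\tau$ in $b_j$.
Both anchors are then parts of the $(\sigma,\tau,h)$-parse.  Let
$W_{ij}$ be the product of the averaged matrices of the parts strictly
between them, and put
\[
 J_{ij}=\Pi_i\,R_iW_{ij}L_j\,\Pi_j^{-1}.
\]
By R4, R1 and (\ref{gauge}), $|J_{ij}|\preceq1$.  Over the stretches
between the two anchors, the averaged cores multiply to
$R_iW_{ij}L_j$ and the cores multiply to $\Pi_i^{-1}\Pi_j$.  Thus
$1\preceq\det J_{ij}$ by lemma~\ref{few}, and $|J_{ij}^{-1}|\preceq1$
by Cramer's rule.

The linear map
\[
 \Phi(Z)=M(z_0)L_1\,\Pi_1^{-1}Z\,\Pi_K\,R_KM(z_K)
\]
satisfies $\Phi(I)=\tilde M(x)$ and $|\Phi(Z)|\preceq m(x)|Z|$.  Apply
lemma~\ref{span} with a sufficiently small $\zeta=2^{-O(\Lambda)}$,
chosen independently of $c_*$, and then apply $\Phi$.  We find that
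$\tilde M(x)$ is within $2^{-\Lambda-1}m(x)$ of a combination of terms
$\Phi(J_{i_1j_1}\cdots J_{i_pj_p})$ with absolute coefficient sum
$\preceq1$.

In each term the matrices $\Pi_i$ cancel, or meet as
$\Pi_j^{-1}\Pi_{j+1}=R_jM(z_j)L_{j+1}$.  The term is therefore a
product of $O(1)$ blocks of the forms $L_iR_i$, $M(z_i)$ and $W_{ij}$,
which cover $x$ in order.  If $K=0$, then $\tilde M(x)=M(z_0)$ is
already such a term.  By lemma~\ref{few}, each term is a product of
$O(\Lambda^2)$ averaged matrices of single parts.  Any consecutive
product of these factors has norm $\preceq$ the mass of the subpath it
covers.  Within a block this follows from R4 or from $M^*\leq M$, and
across the $O(1)$ blocks it follows from R1.

We claim that each factor, covering a subpath $y$, is at distance
$\preceq\theta^\alpha m(y)$ from a matrix of cost $\preceq B'm(y)$.
\begin{itemize}
\item For a gap, the factor itself costs at most
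$2q(y)\leq2m(y)/\rho^2$, by R4 and R2.
\item A stub is wide, so R3 applies.
\item An anchor is $y=y'e$, where $e$ is an edge and $y'$ is empty or
wide.  Multiply the approximation of $M(y')$ by $M(e)$.  The result is
within $(\theta/\rho+\theta^\alpha)m(y)$ of $L_yR_y$.  Its cost is at
most $4B'm(y')\leq4B'm(y)/\rho^2$, by R1 and R2.
\end{itemize}
Make these replacements in every term.  By lemma~\ref{stable} and
(\ref{tilde}), the resulting combination differs from $M(x)$ by at
most $(2^{-\Lambda-1}+2^{O(\Lambda)}\theta^\alpha)m(x)$.  The constant
here does not depend on $c_*$, so we may now fix $c_*$ to make the
error at most $2^{-\Lambda}m(x)$.  By (\ref{submult}) and R1, the cost
is at most $Bm(x)$, where
\[
 \log B=O(\Lambda^2)\,(\Lambda+\log B')=O(\Lambda^{2(w-r)+3}).
\]
\qed

Call an ordered source {\em $(d,\eta,\epsilon)$-determined\/} if the
following holds for every vertex $u$ and all beliefs $\mu,\mu'$.
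Whenever $P_{u,\mu}$ and $P_{u,\mu'}$ agree within $\eta$ on every
event of size at most $d$, we have
$|P_{u,\mu}-P_{u,\mu'}|\leq\epsilon$.

\begin{theorem}\label{determined}
Every ordered source of width $w$ and size $N$ is
$(d,2^{-d},\epsilon)$-determined, with $d=O(\log^{2w+1}(N/\epsilon))$.
\end{theorem}
\proof
Lemma~\ref{step} gives ${\cal H}(1)$.  Use it with
$\Lambda=\log(3w^2N/\epsilon)$, and let $d=\lceil\Lambda+\log B\rceil$.
Every path of positive mass has $\Delta_1\geq w^{-2}\geq2^{-\Lambda}$.
Put $\gamma=\mu-\mu'$, whose entries lie in $[-1,1]$.  For every $v$
in the last layer and every event $S$,
\[
 |\gamma\Sigma_{uv}[S]\one|\leq w2^{-d}\,2^{|S|+1}.
\]
If $|S|<d$, this follows from agreement on $S\cup\{v\}$, and otherwise
from $|\Sigma_{uv}|\leq w$.  Hence
$|\gamma G\one|\leq w2^{-d}c_{uv}(G)$ for every $G$.  Separating the
cheap paths from the others,
\[
 \sum_x|\gamma M(x)\one|\leq2^{-\Lambda}+w\,(2^{-\Lambda}+w2^{-d}B)
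 \leq3w^22^{-\Lambda}\leq\epsilon .
\]
\qed

\section{Estimation}\label{estimation}

Theorem~\ref{determined} tells us when two classes of histories may be
tied together.  Our learner builds a deterministic probabilistic
automaton one layer at a time by merging states, as in \cite{rst,ct}.
It compares sparse events where those algorithms compare individual
suffixes.

Each state $z$ of the automaton belongs to a vertex.  A {\em pair\/}
$(z,e)$ consists of a state and an edge leaving its vertex.  The
{\em signature\/} of a pair lists the frequency of every event of size
at most $d$ in the remainders of the sample paths that use the pair.
Signatures are compared in the maximum norm.  Let
$\epsilon'=\epsilon/(4T)$ and $Z=N(17/\eta)^w$, where $0<\eta\leq1$.

{\sf
\begin{tabbing}
aaa \= aaa \= aaa \= aaa \= aaa \= \kill
{\sc merge-estimate}($d$,$\eta$,$\epsilon$,$s$) \\
1. \> Create one state at the start vertex; \\
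2. \> for $t=0$ upto $T-1$ \\
3. \> \> Draw $s$ fresh paths and run them up to layer $t$; \\
4. \> \> For each pair $(z,e)$ in layer $t$ \\
5. \> \> \> $f(z,e):=$ the fraction of the paths that use $(z,e)$; \\
6. \> \> \> if $f(z,e)<\epsilon'/(2Z)$, send $(z,e)$ to the default state; \\
7. \> \> \> else if a state at the end of $e$ has a signature within \\
   \> \> \> \> $\eta/4$ of that of $(z,e)$, send $(z,e)$ to that state; \\
8. \> \> \> else send $(z,e)$ to a new state with the same signature; \\
9. \> \> $Q(e|z):=f(z,e)/\sum_{e'}f(z,e')$ for each pair;
\end{tabbing}
}

The default state chooses all further edges uniformly and takes no
part in the loop.  Line 9 uses the uniform distribution when its
denominator is zero.  We abort if some layer has more than $Z$ pairs.

\begin{lemma}\label{merge}
For a suitable $s$, {\sc merge-estimate} learns any
$(d,\eta,\epsilon')$-determined ordered source in time polynomial in
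$N^d$, $\eta^{-w}$ and $1/\epsilon$.
\end{lemma}
\proof
Given the automaton up to layer $t$, let $p(z)$ and $p(z,e)$ be the
true probabilities of reaching a state and using a pair.  Let $P_z$
and $P_{z,e}$ be the corresponding conditional distributions of the
remainder of the path.  Each is of the form $P_{v,\mu}$, since we
condition on a set of prefixes that end at one vertex.

Suppose that the layer has at most $Z$ pairs.  We require every
$f(z,e)$ to be within $\epsilon'/(2Z)$ of $p(z,e)$, and every computed
signature to be within $\eta/16$ of its true value.  A computed
signature rests on at least $s\epsilon'/(2Z)$ conditionally
independent remainders.  By Hoeffding's inequality, a polynomial $s$
meets both requirements with probability at least $1-\epsilon/T$.

Two pairs that create distinct states at one vertex then have true
signatures, and hence beliefs, at least $\eta/8$ apart.  Comparing
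volumes in $\mathbb{R}^w$ bounds their number by $(1+16/\eta)^w$.  So
the next layer also has at most $Z$ pairs, and with probability at
least $1-\epsilon$ the requirements hold in all layers.

Two pairs sent to the same state $z'$ have true signatures within
$\eta/2+\eta/8\leq\eta$, so their distributions $P_{z,e}$ are within
$\epsilon'$.  Since $P_{z'}$ is an average of these distributions, it
is within $\epsilon'$ of each.  Let $Q_z$ be the distribution that the
automaton generates from $z$, and let $E_t=\sum_zp(z)|P_z-Q_z|$ over
layer $t$.  The estimates in line 9 contribute at most
$2\sum|f(z,e)-p(z,e)|\leq\epsilon'$ to $E_t$.  The pairs sent to the
default state have total probability at most $\epsilon'$ and
contribute at most $2\epsilon'$.  The other pairs contribute at most
$\epsilon'+E_{t+1}$.  Since $E_T=0$, we have
$|P-Q|=E_0\leq4T\epsilon'=\epsilon$.
\qed

\begin{theorem}\label{main}
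Ordered sources of width $w$ and size $N$ can be learned in time
$\exp O(\log^{2w+2}(N/\epsilon))$.  Hierarchical non-emitting models
of order $n$ can be learned in time
$\exp O(\log^{2n+2}(kT/\epsilon))$.
\end{theorem}
\proof
The first claim follows from theorem~\ref{determined} and
lemma~\ref{merge}, and the second then follows from
lemma~\ref{ordered}.
\qed

Language models are usually judged by test entropy, and the same
bounds hold for that measure.  Let $Q'$ mix $Q$ with weight $\epsilon$
of the uniform distribution on $A^T$.  For $p\geq q>0$ we have
$p\ln(p/q)\leq(p-q)(1+\ln(p/q))$.  The relative entropy of $P$ with
respect to $Q'$ is therefore at most $3\epsilon(1+\ln(k^T/\epsilon))$
nats, and a polynomial decrease in $\epsilon$ absorbs the extra
factor.  For running text, the length drops out altogether.

\begin{corollary}
Let a hierarchical model of order $n$ start from a stationary
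distribution on its states, and let $H$ be its entropy rate.  From
independent excerpts, in time $\exp O(\log^{2n+2}(k/\epsilon))$, we
can find with probability at least $1-\epsilon$ a model whose expected
test entropy is at most $H+\epsilon$ bits per symbol.
\end{corollary}
\proof
Let $T=\lceil(n+2)(\log k)/\epsilon\rceil$.  Excerpts of length $T$
form an ordered source if their first $n$ symbols are treated as one
edge.  Each row of the matrix of that edge lists the joint
probabilities of those symbols and the resulting order.  The matrix is
nonnegative of rank at most one, so it is TN.  Learn this source to
within one bit of relative entropy, and apply the result to successive
blocks of the text.  The past affects a block only through one of at
most $k^{n+1}$ states, so a block has entropy at most
$TH+(n+1)\log k$.  Add one bit and divide by $T$.
\qed

For these models, this replaces the exponential dependence on
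$1/\epsilon$ in \cite{sklv} by a quasi-polynomial one.

\section{Conclusion}\label{conclusion}

The hierarchical and unrestricted non-emitting models have the same
states, and both have unbounded memory.  They differ in that a
hierarchical model gives up its context one symbol at a time.  We have
shown that this restriction makes every long-range dependency
detectable by a sparse event, and so makes the model learnable in
quasi-polynomial time.  The unrestricted model is not, unless noisy
parity is.

Our results have limits.  The text is assumed to come from a model in
the class, and the learner returns an automaton rather than the
parameters $\lambda$ and $\delta$.  The bounds are far from practical,
and say nothing about the convergence of expectation-maximization.  We
obtain polynomial time only up to order two, and do not know whether
it is possible at every fixed order.

\appendix

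\section{Trigrams}\label{trigram}

Order two is the lowest at which a non-emitting model need not be
Markov \cite{rt}.  Here single edges already determine the source.

\begin{lemma}\label{two}
An ordered source of width two is $(1,\eta,7N^2\sqrt\eta)$-determined
for every $\eta>0$.
\end{lemma}
\proof
The idea is that the difference between two beliefs cannot change
sign, and so cannot cancel, until it has affected the choice of an
edge.  That difference is $s\gamma$, with $\gamma=(1,-1)$ and
$|s|\leq1$.  It suffices to treat $s=1$, since for $s\neq0$ we may
apply that case with $\eta/|s|$.  Put $\kappa=N\sqrt\eta$.  The claim
is trivial unless $\kappa\leq1$.

Since $\det M(e)\geq0$, the vector $\gamma M(e)$ cannot have a negative
first entry and a positive second entry.  We may therefore write
\[
 \gamma M(e)=a_e\gamma+\nu_e,\qquad
 0\leq2a_e\leq|\gamma M(e)|,\qquad|\nu_e|=|\gamma M(e)\one| .
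\]
The numbers $a_e$ on the edges leaving a vertex sum to at most one.
Let $a(y)$ be their product along $y$, and let
$\nu(y)=\gamma M(y)-a(y)\gamma$.  Call a vertex {\em loud\/} if
$\sum_e|\nu_e|>\kappa$ over the edges leaving it.  Let $\cal Y$ be the
set of paths from $u$ stopped at their first loud vertex, or at the
last layer if they meet none.  From
$\nu(y)=\sum_{y=zez'}a(z)\nu_eM(z')$, summing first over $z'$, then
$e$, then $z$, we get
\[
 \sum_{y\in\cal Y}|\nu(y)|\leq T\kappa .
\]

Let $v$ be loud and let $D_v=\gamma\Sigma_{uv}$.  Agreement on edges
gives $\sum_e|D_vM(e)\one|\leq N\eta$ over the edges leaving $v$, and
hence $|D_v\one|\leq N\eta$.  Writing $D_v=s'\gamma+(0,D_v\one)$, we
find $|s'|\kappa\leq2N\eta$, and so $|D_v|\leq5N\eta/\kappa$.

Let $F_v$ be the sum of $\gamma M(y)$ over the paths in $\cal Y$ that
end at $v$.  Classify the other paths from $u$ to $v$ by their last
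loud vertex $v'$ before $v$.  This writes $D_v-F_v$ as a sum of
vectors $D_{v'}$ multiplied by substochastic matrices.  Hence
$|F_v|\leq5N^2\eta/\kappa$.  All $a(y)$ are nonnegative, so their sum
$\bar a$ over the paths in $\cal Y$ that end at loud vertices
satisfies $2\bar a\leq5N^3\eta/\kappa+T\kappa$.  Finally, since
$\gamma\one=0$,
\[
 \sum_x|\gamma M(x)\one|\leq2\bar a+T\kappa
 \leq5N^3\eta/\kappa+2N\kappa=7N^2\sqrt\eta .
\]
\qed

\begin{theorem}
Hierarchical non-emitting models of order two can be learned in time
polynomial in $k$, $T$ and $1/\epsilon$.
\end{theorem}
\proof
Combine lemmas~\ref{ordered}, \ref{two} and~\ref{merge}, with $d=1$
and $\eta=(\epsilon'/(7N^2))^2$.
\qed

\end{document}
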